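# A Short Convergence Proof for Plug-and-Play Optimization with a Proximal Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Hurault, Leclaire and Papadakis showed that a gradient-step denoiser with contractive residual is a proximal operator. They deduced that Plug-and-Play (PnP) Proximal Gradient Descent (PGD) and two forms of PnP Douglas–Rachford Splitting (DRS) converge to stationary points of an explicit function. Existing proofs pass through two separate theories of nonconvex splitting. We derive the three convergence theorems from one identity and one lemma on sequences, both proved in full. The identity writes the DRS descent in terms of the potential of the denoiser, where Taylor's inequality is enough to bound it. It also shows that the two DRS theorems, and their two thresholds, are a single statement. For convergence of the iterates we need the Kurdyka–Łojasiewicz (KL) property only for the objective, at one cluster point. A counterexample shows that assuming it separately for the two terms of the objective, as the original statements literally do, is not sufficient.

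## 1. Introduction

A variational method restores an image by minimizing a function

$$F=\lambda f+\phi, \tag{1}$$

in which $f$ measures the fit to the data, $\phi$ encodes a prior and $\lambda>0$. Splitting algorithms access a term $a$ of this sum through its gradient or through its proximal operator. The latter comes with a value function $m$, the Moreau envelope of $a$:

$$\operatorname{Prox}_a(x)=\operatorname*{arg\,min}_y\ a(y)+\tfrac12\|y-x\|^2,\qquad m(x)=\min_y\ a(y)+\tfrac12\|y-x\|^2. \tag{2}$$

PnP algorithms (Venkatakrishnan et al., 2013) call a denoiser in place of $\operatorname{Prox}_\phi$. Hurault, Leclaire and Papadakis (2022b), hereafter HLP, studied them for the gradient-step denoiser (Cohen et al., 2021; Hurault et al., 2022a)

$$D=\operatorname{Id}-\nabla g, \tag{3}$$

where $\nabla g$ is $L$-Lipschitz with $L<1$. The noise level is fixed, and we omit it from the notation.

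Their main result is that $D=\operatorname{Prox}_\phi$ for an explicit nonconvex $\phi$, and that three PnP schemes converge to stationary points of (1). Two of the schemes need an $L_f$-Lipschitz gradient $\nabla f$ with $\lambda L_f<1$. The third allows a nonsmooth $f$ and any $\lambda$, but needs $L<1/2$.

**Contributions.** We reprove this result, that is, Proposition 3.1 and Theorems 4.1, 4.3 and 4.4 of HLP, with the same parameter ranges, Lyapunov functions and rates. We keep their numbering. There are two simplifications.

- *One identity gives both DRS descent inequalities* (Lemma C.1). If the Moreau envelope of the first term has an $M$-Lipschitz gradient, each step lowers the Lyapunov function by at least $(\frac12-\frac M2-M^2)\|x_{k+1}-x_k\|^2$. Both $\lambda L_f<1$ and $L<1/2$ reduce to $M<1/2$.
- *One lemma turns descent into all the conclusions, for all three schemes* (Lemma B.1). Its KL argument is a direct telescoping sum and involves only $F$.

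The proofs use calculus and the contraction principle. Theorem 4.3 also uses two textbook facts about convex functions, stated in Appendix C.1. No convergence theorem for an optimization algorithm is quoted.

One hypothesis needs care. At the start of their Section 4, HLP announce convergence of bounded iterates when $F$ is KL, and this is what we prove. Their theorems are worded with "$f$ KL and $g$ semi-algebraic" instead. Read literally, that version is false (Proposition 4.6).

## 2. Related works

**Proximal denoisers.** The formula for $\phi$ goes back to Gribonval (2011) and Gribonval and Nikolova (2020). Hurault et al. (2023) express it with a convex conjugate. Hurault (2026, Proposition A.3) shows by the contraction principle that $D$ is onto. Appendix A is an elementary version of these arguments, and we claim no new idea there.

**Nonconvex splitting.** The shortest earlier route we know combines those facts with the theorem of Attouch et al. (2013) for PGD and the results of Themelis and Patrinos (2020) and Li and Pong (2016) for DRS. Hurault et al. (2023) also build on these theories. They obtain a wider range of $\lambda$ for PGD and treat relaxed schemes, which we do not pursue. Table 1 lists what our proof removes.

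| Step | Earlier route | This paper |
|---|---|---|
| Properties of $\phi$ | Smoothness and the weak convexity constant $\frac{L}{1+L}$ | Weak convexity is not used |
| DRS descent | A refined lower bound for smooth weakly convex functions, a constant tuned by cases, and strong monotonicity of the prox | Identity (16) and Taylor's inequality |
| Stationarity | Convergence of values, then closedness of the subdifferential | One limit in (12) |
| Convergence of iterates | A KL theorem for PGD, and another for a three-variable DRS merit function | One inequality, (15), from the KL property of $F$ |

*Table 1. Ingredients of the two proofs.*

We borrow from this literature the Douglas–Rachford envelope, its expression through Moreau envelopes, and the reading of DRS as a forward–backward step (Patrinos et al., 2014). Testing the new quadratic model at the old minimizer is the first step of Theorem 4.1 in Themelis and Patrinos (2020). Our identity is the computation behind their inequality (4.6), carried out in other variables. In these variables the rest of their descent proof is not needed.

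**KL arguments.** Telescoping a concave function while trapping the iterates in a ball is classical (Absil et al., 2005; Attouch et al., 2013). Bolte and Pauwels (2016) and Themelis et al. (2018) apply it to the values of a majorizing model. Our two-case argument is related to the calculus of KL exponents of Li and Pong (2018). It also resembles the splitting of indices used for nonmonotone line searches (Qian et al., 2025; Kanzow and Lehmann, 2024). That sums of KL functions need not be KL is known, and is noted by Hurault et al. (2023). Our counterexample adapts the spiral "Mexican hat" found in Absil et al. (2005).

## 3. The gradient-step denoiser as a proximal operator

For a differentiable function $u$, write $B_u(z,y)=u(z)-u(y)-\langle\nabla u(y),z-y\rangle$. If $\nabla u$ is $\ell$-Lipschitz on a convex set containing $y$ and $z$, integration along the segment gives Taylor's inequality

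$$|B_u(z,y)|\le \tfrac{\ell}{2}\|z-y\|^2. \tag{4}$$

**Proposition 3.1** (proof in Appendix A). *Let $\mathcal X\subset\mathbb R^n$ be open and convex. Let $g\in\mathcal C^{k+1}(\mathcal X)$, $k\ge1$, have an $L$-Lipschitz gradient with $L<1$. Set $h=\frac12\|\cdot\|^2-g$ and $D=\nabla h$. Then:*

*(i) $h$ is $(1-L)$-strongly convex, and the Jacobian $J_D$ is positive definite.*

*(ii) $D$ is injective with open image. On $\mathcal X$, $D=\operatorname{Prox}_\phi$ and $g$ is the Moreau envelope of $\phi$, where*

$$\phi(y)=\begin{cases}g(D^{-1}(y))-\frac12\|D^{-1}(y)-y\|^2&\text{if }y\in\operatorname{Im}(D),\\ +\infty&\text{otherwise.}\end{cases} \tag{5}$$

*(iii) $\phi\ge g$ on $\mathcal X$, with equality at the fixed points of $D$.*

*(iv) On $\operatorname{Im}(D)$, $\phi$ is $\mathcal C^k$ and $\nabla\phi=D^{-1}-\operatorname{Id}=\nabla g\circ D^{-1}$.*

*(v) On $\operatorname{Im}(D)$, $\nabla\phi$ has Lipschitz constant $\frac{L}{1-L}$.*

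*(vi) If $\mathcal X=\mathbb R^n$, then $\operatorname{Im}(D)=\mathbb R^n$.*

*Remark 3.2.* Theorem 4.4 of HLP assumes that $\operatorname{Im}(D)$ is convex. By (vi), this assumption always holds, so we omit it.

## 4. Convergence analysis of the PnP schemes

Throughout this section we make the following assumptions.

- The potential $g\in\mathcal C^2(\mathbb R^n)$ is bounded from below and has an $L$-Lipschitz gradient, with $L<1$.
- The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and bounded from below.

We define $D$, $\phi$ and $F$ by (3), (5) and (1). By Proposition 3.1, $\phi$ is finite and differentiable on $\mathbb R^n$, and $F$ is bounded from below.

Let $\partial$ denote the limiting subdifferential. A point $z$ is *stationary* if $0\in\partial F(z)$. We use only Fermat's rule, which is immediate from the definition: if $z$ minimizes $F+q$ with $q$ differentiable, then $-\nabla q(z)\in\partial F(z)$.

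The function $F$ is *KL at $z^*$* if there are $\rho,\eta>0$ and a continuous concave $\psi:[0,\eta)\to\mathbb R_+$, with $\psi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$\psi'\big(F(z)-F(z^*)\big)\,\operatorname{dist}(0,\partial F(z))\ge1 \tag{6}$$

whenever $\|z-z^*\|<\rho$ and $0<F(z)-F(z^*)<\eta$. It is *KL* if this holds at every point where $\partial F$ is nonempty.

### 4.1. Proximal gradient descent

The PnP-PGD iteration is

$$x_{k+1}=D\big(x_k-\lambda\nabla f(x_k)\big). \tag{7}$$

**Theorem 4.1** (PnP-PGD, proof in Appendix B). *Suppose that $f$ has an $L_f$-Lipschitz gradient and that $\lambda L_f<1$. Along (7):*

*(i) $F(x_k)$ is nonincreasing and has a finite limit.*

*(ii) $\|x_{k+1}-x_k\|\to0$ and $\min_{k\le K}\|x_{k+1}-x_k\|^2=\mathcal O(1/K)$.*

*(iii) Every cluster point of $(x_k)$ is stationary for $F$.*

*(iv) If $F$ is KL at some cluster point of $(x_k)$, then $(x_k)$ has finite length and converges to that point. This applies in particular if $(x_k)$ is bounded and $F$ is KL.*

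*Remark 4.2.* The objective is KL when $f$ and $g$ are semi-algebraic, or more generally definable in a common o-minimal structure. Indeed, $\phi$ is then definable by (5), and proper lsc definable functions are KL (Bolte et al., 2007; Attouch et al., 2010). This covers a semi-algebraic $g$ with any definable $f$. It also covers softplus networks with a quadratic $f$.

### 4.2. Douglas–Rachford splitting and ADMM

Write $F=a+b$, where $(a,b)$ is either $(\lambda f,\phi)$ or $(\phi,\lambda f)$. Since $\operatorname{Prox}_\phi=D$, the two PnP-DRS schemes of HLP are

$$y_{k+1}=\operatorname{Prox}_a(x_k),\qquad z_{k+1}\in\operatorname{Prox}_b(2y_{k+1}-x_k),\qquad x_{k+1}=x_k+z_{k+1}-y_{k+1}. \tag{8}$$

Their Lyapunov function is the Douglas–Rachford envelope

$$F^{DR}(x)=a(y)+b(z)+\langle y-x,y-z\rangle+\tfrac12\|y-z\|^2, \tag{9}$$

where $y$ and $z$ are computed from $x$ as in (8). With the multiplier $u_k=x_{k-1}-y_k$, the scheme becomes the Alternating Direction Method of Multipliers (ADMM):

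$$z_k\in\operatorname{Prox}_b(y_k-u_k),\qquad y_{k+1}=\operatorname{Prox}_a(z_k+u_k),\qquad u_{k+1}=u_k+z_k-y_{k+1}.$$

Conversely, every ADMM sequence satisfies (8) with $x_k=z_k+u_k$. The next two theorems therefore apply to PnP-ADMM as well.

#### 4.2.1. Smooth data term

**Theorem 4.3** (PnP-DRS with the data step first, proof in Appendix C.1). *Suppose that $f$ is convex with an $L_f$-Lipschitz gradient and that $\lambda L_f<1$. Along (8) with $(a,b)=(\lambda f,\phi)$:*

*(i) $F^{DR}(x_k)$ is nonincreasing and has a finite limit $E_*$.*

*(ii) $\|y_k-z_k\|\to0$ and $\min_{k\le K}\|y_k-z_k\|^2=\mathcal O(1/K)$.*

*(iii) The cluster points of $(y_k)$ and $(z_k)$ coincide. Each is stationary for $F$, and $F$ equals $E_*$ there.*

*(iv) If $F$ is KL at one of these points, then $(x_k,y_k,z_k)$ converges with finite length, and $y_k$ and $z_k$ tend to that point. This applies in particular if the iterates are bounded and $F$ is KL.*

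#### 4.2.2. Nonsmooth data term

Here $f$ need not be convex or differentiable. The set $\operatorname{Prox}_{\lambda f}(x)$ is nonempty because $f$ is proper, lsc and bounded from below. Any of its elements may be selected.

**Theorem 4.4** (PnP-DRS with the denoiser first, proof in Appendix C.2). *Suppose that $L<1/2$. For every $\lambda>0$, conclusions (i)–(iv) of Theorem 4.3 hold along (8) with $(a,b)=(\phi,\lambda f)$.*

*Remark 4.5.* The proof gives

$$F^{DR}(x_k)-F^{DR}(x_{k+1})\ge\tfrac12(1-2L)(1+L)\|x_{k+1}-x_k\|^2,$$

and this constant is optimal. Take $g=\frac L2\|\cdot\|^2$ and let $f$ be the indicator function of $\{0\}$. Then $x_{k+1}=Lx_k$ and $F^{DR}(x)=\frac12(1-L)(1-2L)\|x\|^2$, so equality holds. The same example violates (i) when $1/2<L<1$.

### 4.3. The KL assumption

The next result explains why the points (iv) are stated with a hypothesis on $F$. It plays no role in their proofs.

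**Proposition 4.6** (proof in Appendix D). *For $n=2$ and $\lambda=1$, there are a KL function $f$ and a semi-algebraic $g$ that satisfy the assumptions of Theorems 4.1, 4.3 and 4.4, and for which each of the three schemes has a bounded trajectory that does not converge.*

## 5. Conclusion

The three PnP schemes minimize the same kind of quadratic model and differ in how they move its center. For DRS, the gain from this move is read directly from a Moreau envelope, and the Moreau envelope of $\phi$ is the learned potential $g$. The Lipschitz bound on $\nabla g$ can therefore be used as it stands, without a study of the weak convexity of $\phi$. The remaining conclusions follow because the model stays within a squared residual of the objective.

## Appendix A. Proof of Proposition 3.1

(i) We have $J_D=\nabla^2h=\operatorname{Id}-\nabla^2g\succeq(1-L)\operatorname{Id}$.

(ii) The triangle inequality gives $\|D(u)-D(v)\|\ge(1-L)\|u-v\|$. So $D$ is injective, and $D^{-1}$ is $\frac1{1-L}$-Lipschitz. By (i) and the inverse function theorem, $\operatorname{Im}(D)$ is open and $D^{-1}$ is $\mathcal C^k$.

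Definition (5) reads $\phi(D(u))=g(u)-\frac12\|\nabla g(u)\|^2$. For $u,x\in\mathcal X$, expanding the square and applying (4) gives

$$\begin{aligned}\phi(D(u))+\tfrac12\|D(u)-x\|^2&=g(u)+\langle\nabla g(u),x-u\rangle+\tfrac12\|x-u\|^2\\&\ge g(x)+\tfrac{1-L}{2}\|x-u\|^2,\end{aligned} \tag{10}$$

with equality at $u=x$. Hence $\phi+\frac12\|\cdot-x\|^2$ has minimum $g(x)$, attained only at $D(x)$.

(iii) The value of this function at $x$ is $\phi(x)$. It is at least the minimum $g(x)$, and equals it when $x=D(x)$.

(iv) By (5), $\phi$ is $\mathcal C^k$ on $\operatorname{Im}(D)$. Differentiating $\phi(D(u))=g(u)-\frac12\|\nabla g(u)\|^2$ gives $J_D(u)\nabla\phi(D(u))=J_D(u)\nabla g(u)$. Since $J_D(u)$ is invertible, $\nabla\phi(D(u))=\nabla g(u)=u-D(u)$.

(v) Multiply the Lipschitz constants of $\nabla g$ and $D^{-1}$.

(vi) For any $y$, the contraction $u\mapsto y+\nabla g(u)$ of $\mathbb R^n$ has a fixed point, and this point satisfies $D(u)=y$. ∎

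## Appendix B. Proof of Theorem 4.1

We first prove the lemma shared by the three theorems. Let $F=a+b$ be bounded from below, where $a:\mathbb R^n\to\mathbb R$ has an $\ell$-Lipschitz gradient with $\ell<1$, and $b$ is proper and lsc. Consider the model

$$\begin{aligned}Q(y,z)&=a(y)+\langle\nabla a(y),z-y\rangle+\tfrac12\|z-y\|^2+b(z)\\&=F(z)+\tfrac12\|z-y\|^2-B_a(z,y).\end{aligned} \tag{11}$$

Completing the square shows that the set of minimizers of $Q(y,\cdot)$ is $\operatorname{Prox}_b(y-\nabla a(y))$. By (4),

$$F(z)+\tfrac{1-\ell}{2}\|z-y\|^2\le Q(y,z)\le F(z)+\|z-y\|^2. \tag{12}$$

**Lemma B.1.** *For $k\ge1$, let $z_k$ minimize $Q(y_k,\cdot)$, and set $E_k=Q(y_k,z_k)$ and $r_k=\|z_k-y_k\|$. Suppose that, for some $c>0$ and all $k$,*

$$\|y_{k+1}-z_k\|\le r_k\qquad\text{and}\qquad Q(y_{k+1},z_k)\le E_k-c\,r_k^2. \tag{13}$$

*Then:*

*(i) $E_k$ is nonincreasing and has a finite limit $E_*$.*

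*(ii) $r_k\to0$ and $\min_{k\le K}r_k^2\le(E_1-E_*)/(cK)$.*

*(iii) The cluster points of $(y_k)$ and $(z_k)$ coincide. Each such point $z^*$ is stationary, and $F(z^*)=E_*$.*

*(iv) If $F$ is KL at such a point $z^*$, then $\sum_k r_k<\infty$, and both sequences converge to $z^*$ with finite length.*

*Proof.* (i) and (ii). The values $E_k$ are finite because $b$ is proper, and $E_k\ge\inf F$ by (12). Minimality of $z_{k+1}$ gives

$$E_{k+1}\le Q(y_{k+1},z_k)\le E_k-c\,r_k^2. \tag{14}$$

This proves (i). Summing gives $c\sum_k r_k^2\le E_1-E_*$, which proves (ii).

(iii) The cluster points coincide because $r_k\to0$. For every $w$, (12) and minimality of $z_k$ give

$$F(z_k)\le E_k\le Q(y_k,w)\le F(w)+\|w-y_k\|^2.$$

Pass to the limit along a subsequence tending to $z^*$. Since $F$ is lsc,

$$F(z^*)\le E_*\le F(w)+\|w-z^*\|^2\qquad\text{for all }w.$$

The choice $w=z^*$ gives $F(z^*)=E_*$. Thus $z^*$ minimizes $F+\|\cdot-z^*\|^2$, and it is stationary by Fermat's rule.

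(iv) Take $\rho,\eta,\psi$ from (6). Set $\Delta_k=E_k-E_*$ and $\Psi(t)=\frac4c\big(\sqrt t+\psi(t/2)\big)$. We claim that

$$r_k\le\Psi(\Delta_k)-\Psi(\Delta_{k+1})\qquad\text{whenever }\Delta_k<\eta\text{ and }\|z_k-z^*\|<\rho. \tag{15}$$

Both terms of $\Psi$ are increasing, so it suffices to obtain the bound from one of them. We may assume $r_k>0$, and then $\Delta_k>0$ by (14).

If $\Delta_k\le2r_k^2$, then (14) gives

$$\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge\frac{c\,r_k^2}{2\sqrt{\Delta_k}}\ge\frac{c\,r_k}{4}.$$

If $\Delta_k>2r_k^2$, then (12) gives $\Delta_k/2<F(z_k)-F(z^*)\le\Delta_k$, so (6) applies at $z_k$. By Fermat's rule and the second line of (11),

$$y_k-z_k+\nabla a(z_k)-\nabla a(y_k)\in\partial F(z_k),$$

and this vector has norm at most $2r_k$. Since $\psi'$ is nonincreasing, (6) yields $\psi'(\Delta_k/2)\ge1/(2r_k)$. Concavity and (14) then give

$$\psi(\Delta_k/2)-\psi(\Delta_{k+1}/2)\ge\psi'(\Delta_k/2)\,\frac{c\,r_k^2}{2}\ge\frac{c\,r_k}{4}.$$

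This proves (15).

Since $z^*$ is a cluster point of $(y_k)$ and $\Delta_k,r_k\to0$, we can choose $K$ with $\Delta_K<\eta$ and

$$\|y_K-z^*\|+2\Psi(\Delta_K)+\sup_{k\ge K}r_k<\rho.$$

By (13), $\|y_{j+1}-y_j\|\le2r_j$ and $\|z_{j+1}-z_j\|\le r_j+r_{j+1}$. Let $k\ge K$, and suppose that $\|z_j-z^*\|<\rho$ for $K\le j<k$. Summing (15) gives $\sum_{j=K}^{k-1}r_j\le\Psi(\Delta_K)$, so

$$\|z_k-z^*\|\le\|y_K-z^*\|+2\sum_{j=K}^{k-1}r_j+r_k<\rho.$$

By induction, (15) applies to every $k\ge K$, and $\sum_{k\ge K}r_k\le\Psi(\Delta_K)$. Both sequences therefore have finite length, and they converge to their cluster point $z^*$. ∎

*Proof of Theorem 4.1.* Take $(a,b)=(\lambda f,\phi)$, $\ell=\lambda L_f$ and $(y_k,z_k)=(x_{k-1},x_k)$. Since $D=\operatorname{Prox}_\phi$, the point $z_k$ minimizes $Q(y_k,\cdot)$. Moreover $y_{k+1}=z_k$, so (12) gives

$$Q(y_{k+1},z_k)=F(z_k)\le E_k-\tfrac{1-\ell}2r_k^2.$$

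Thus (13) holds, and Lemma B.1 gives (ii)–(iv). Point (i) follows from $F(x_k)\le E_k\le Q(y_k,y_k)=F(x_{k-1})$ and the lower bound on $F$. ∎

## Appendix C. Proofs of the two DRS theorems

We keep the assumptions on $a$, $b$ and $F$ made in Appendix B.

**Lemma C.1.** *Suppose that the Moreau envelope $m$ of $a$ has an $M$-Lipschitz gradient with $M<1/2$, and that $\operatorname{Prox}_a=\operatorname{Id}-\nabla m$. Then conclusions (i)–(iv) of Theorem 4.3 hold along (8).*

*Proof.* Fix $k\ge1$. Write $x,y,z$ for $x_{k-1},y_k,z_k$ and $x^+,y^+$ for $x_k,y_{k+1}$. Let $p=\nabla m(x)$ and $p^+=\nabla m(x^+)$. The minimum in (2) is attained at $y=x-p$, so

$$\nabla a(y)=p,\qquad a(y)=m(x)-\tfrac12\|p\|^2,$$

and likewise for $y^+=x^+-p^+$. In particular $2y-x=y-\nabla a(y)$, so $z$ minimizes $Q(y,\cdot)$. Comparing (9) with (11) gives $F^{DR}(x_{k-1})=E_k$.

The last step of (8) reads $x^+=z+p$. Hence

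$$s:=z-y=x^+-x,\qquad e:=z-y^+=p^+-p,\qquad \|e\|\le M\|s\|.$$

This gives the first condition in (13). Substituting in (11), and using $p=p^+-e$, we find

$$\begin{aligned}Q(y,z)-b(z)&=m(x)-\tfrac12\|p\|^2+\langle p,s\rangle+\tfrac12\|s\|^2,\\ Q(y^+,z)-b(z)&=m(x^+)-\tfrac12\|p^+\|^2+\langle p^+,e\rangle+\tfrac12\|e\|^2\\&=m(x^+)-\tfrac12\|p\|^2+\|e\|^2.\end{aligned}$$

Subtracting gives the identity

$$Q(y,z)-Q(y^+,z)=\tfrac12\|s\|^2-B_m(x^+,x)-\|e\|^2. \tag{16}$$

By (4), the right-hand side is at least $c\|s\|^2$, where

$$c=\tfrac12-\tfrac M2-M^2=\tfrac12(1-2M)(1+M)>0.$$

This is the second condition in (13). Lemma B.1 now gives every assertion about $F^{DR}(x_k)$, $y_k$ and $z_k$. In (iv), $(x_k)$ also has finite length, because $\|x_k-x_{k-1}\|=r_k$. ∎

### C.1. Proof of Theorem 4.3

Take $a=\lambda f$ and $\ell=\lambda L_f<1$. We use two classical facts about a convex function $a$ with $\ell$-Lipschitz gradient (Bauschke and Combettes, 2017, Proposition 12.30 and Corollary 18.17).

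- (Moreau) The envelope $m$ is differentiable, and $\nabla m=\operatorname{Id}-\operatorname{Prox}_a$.
- (Baillon–Haddad) For all $y,y'$, $\ \|\nabla a(y')-\nabla a(y)\|^2\le\ell\,\langle\nabla a(y')-\nabla a(y),y'-y\rangle$.

Let $y=\operatorname{Prox}_a(x)$ and $y'=\operatorname{Prox}_a(x')$, and set $e=\nabla m(x')-\nabla m(x)=\nabla a(y')-\nabla a(y)$. Since $y'-y=x'-x-e$, the second fact gives

$$(1+\ell)\|e\|^2\le\ell\,\langle e,x'-x\rangle\le\ell\,\|e\|\,\|x'-x\|.$$

Lemma C.1 therefore applies with $M=\frac{\ell}{1+\ell}<\frac12$. ∎

### C.2. Proof of Theorem 4.4

Take $a=\phi$. By Proposition 3.1(v) and (vi), $\nabla a$ is $\ell$-Lipschitz on $\mathbb R^n$ with $\ell=\frac L{1-L}<1$. By Proposition 3.1(ii), $m=g$ and $\operatorname{Prox}_a=\operatorname{Id}-\nabla m$. Lemma C.1 applies with $M=L$. ∎

## Appendix D. On the KL assumption

We prove Proposition 4.6 by making the quadratic parts of $f$ and $\phi$ cancel, which leaves a spiral valley.

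**Construction.** Let $W=0$ on the closed unit disk. For $\|x\|>1$, let $\theta$ be the polar angle of $x$, and set

$$\tau=\frac1{\|x\|-1},\qquad W(x)=\exp\big(-\tau+2\sin(\tau-\theta)\big).$$

Near the unit circle, each derivative of $W$ is bounded by a polynomial in $\tau$ times $e^{-\tau}$, so $W$ is $\mathcal C^\infty$. Its Hessian is bounded, since the first and second derivatives of $\tau$ and $\theta$ are bounded for $\|x\|\ge2$. We also have the following properties.

- $\nabla W\ne0$ for $\|x\|>1$, because $(\partial_\tau+\partial_\theta)\log W=-1$.
- $\|\nabla W\|\le C\tau^2W$ for $1<\|x\|<2$, with $C$ a constant.
- $W\ge e^{-3}$ for $\|x\|\ge2$.

Let $\chi(t)=t$ for $t\le4$, and $\chi(t)=4+(t-4)/\sqrt{1+(t-4)^2}$ for $t>4$. The function $g(x)=-\frac\varepsilon2\chi(\|x\|^2)$ is semi-algebraic, $\mathcal C^2$ and bounded, with bounded Hessian. Fix $\varepsilon\in(0,1/6]$ small enough that $L\le1/6$. Then $\nabla\phi$ is $\frac15$-Lipschitz.

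Put $\kappa=\varepsilon/(1+\varepsilon)$ and $u=x/(1+\varepsilon)$. Since $g$ is the Moreau envelope of $\phi$ and $\chi(t)\le t$,

$$\phi(x)\ge g(u)-\tfrac12\|x-u\|^2\ge-\tfrac\kappa2\|x\|^2.$$

Both inequalities are equalities for $\|x\|\le2$, where $D(u)=x$.

Finally, let $f=\frac\kappa2\|\cdot\|^2+\delta W$. Choose $\delta>0$ small enough that $f$ is strongly convex and $L_f\le1/5$. Then $f$ is KL: inequality (6) for $f$ holds with a multiple of $\sqrt t$ at the minimizer, and with a linear $\psi$ elsewhere. The assumptions of the three theorems hold, and

$$F\ge\delta W\ \text{ on }\mathbb R^2,\qquad F=\delta W\ \text{ for }\|x\|\le2.$$

**The iterates remain in an annulus.** Consider any of the three schemes, in the notation of Lemma B.1. Choose $y_1$ with $1<\|y_1\|<2$ and $W(y_1)<e^{-3}$. This corresponds to $x_0=y_1$ for PGD and to $x_0=y_1+\nabla a(y_1)$ for DRS. Then

$$\delta W(z_k)\le F(z_k)\le E_k\le E_1\le F(y_1)<\delta e^{-3}. \tag{17}$$

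Hence $\|z_k\|<2$. Since $r_k\to0$, the sequences $(y_k)$ and $(x_k)$ are bounded too.

Minimality of $z_k$ gives $y_k-z_k=\nabla a(y_k)+\nabla b(z_k)$, and both gradients are $\frac15$-Lipschitz. Together with $\|y_{k+1}-y_k\|\le2r_k$ and $\|z_{k+1}-z_k\|\le r_k+r_{k+1}$, this yields

$$\|\nabla F(z_k)\|\ge\tfrac45r_k,\qquad |r_{k+1}-r_k|\le\tfrac15(3r_k+r_{k+1}). \tag{18}$$

The second inequality gives $r_k/3\le r_{k+1}\le2r_k$. We have $r_1>0$, since otherwise $\nabla F(y_1)=0$. Thus $r_k>0$ and $\nabla F(z_k)\ne0$ for every $k$, which forces $\|z_k\|>1$.

**The iterates do not converge.** Suppose that $z_k\to z^*$. This point is stationary, and $1\le\|z^*\|<2$ by (17) and the previous step. So $\|z^*\|=1$. The coordinates of $z_k$ then satisfy $\tau_k\to\infty$ and $\theta_k\to\theta^*$ modulo $2\pi$.

By (18), $r_k=\mathcal O(\tau_k^2F(z_k))=\mathcal O(\tau_k^2e^{-\tau_k})$. This has two consequences. First, $|1/\tau_{k+1}-1/\tau_k|\le3r_k=o(\tau_k^{-2})$, so $\tau_{k+1}-\tau_k\to0$. Second, $r_k^2=o(F(z_k))$, so (12) gives $E_k/F(z_k)\to1$ and

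$$\log E_k=\log\delta-\tau_k+2\sin(\tau_k-\theta^*)+o(1).$$

Let $k_j\le k_j'$ be the first indices at which $\tau_k$ exceeds $\theta^*+2\pi j$ and $\theta^*+2\pi j+\pi/2$, respectively. Both overshoots tend to $0$, and therefore

$$\log E_{k_j'}-\log E_{k_j}\longrightarrow2-\frac\pi2>0.$$

This contradicts the monotonicity of $(E_k)$. So $(z_k)$ does not converge. Neither does $(y_k)$, because $r_k\to0$, nor $(x_k)$, because $y_k$ is a continuous function of $x_{k-1}$. ∎
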